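# Round Lower Bounds for Black-Box Decomposition of Separable Convex Programs in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** With the smoothing parameters of Meinel, Ulbrich and Albrecht, the iteration bound of the proximal center algorithm is proportional to the sum of the sizes of the $n$ blocks. Without decomposition, this sum can be replaced by the diameter $G$ of the range of the coupling constraints. We prove that decomposition methods cannot make this replacement. Our lower bounds apply to randomized methods that access the local feasible sets only by solving regularized subproblems, any prescribed number of times per round, and they require sufficiently many coupling constraints. Let $K=GR/\epsilon$, where $R$ bounds an optimal multiplier and $\epsilon$ is the dual accuracy. On the complete network and for $K\ge72$, the optimal number of rounds is $\Theta(\min\{\sqrt nK,K^2\})$. On every connected network and for sufficiently small $\epsilon$, it is $K$ times the square root of an optimized commute time, up to a factor $O(\sqrt{\ln n})$. On trees and grids this factor is a constant. The same instances show that the exponent $1/4$ of the dimension in the round bound of distributed randomized smoothing cannot be lowered with polynomially many local oracle calls.

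**Keywords** distributed optimization · dual decomposition · proximal center algorithm · lower bounds · effective resistance · optimal transport

## 1 Introduction

**Motivation.** Consider $n$ agents that jointly solve

$$\min_{x_i\in X_i}\Big\{\sum_{i=1}^n\Phi_i(x_i)\ :\ \sum_{i=1}^nA_ix_i=b\Big\},\qquad b\in\mathbb R^m. \tag{1}$$

The proximal center algorithm (PCA) of Necoara and Suykens [10] adds a prox-function to every block and applies Nesterov's scheme [13] to the smoothed dual. Meinel, Ulbrich and Albrecht [9] equip it with event-triggered communication and optimize its smoothing parameters. Suppose that $\|x_i\|\le r_i$ on $X_i$ and that an optimal multiplier has norm at most $R$. Their parameters and scaling [9, Sections 3.2 and 3.5] then give the PCA an iteration bound of

$$O(\Sigma R/\epsilon),\qquad \Sigma=\sum_{i=1}^n\|A_i\|r_i. \tag{2}$$

These parameters are optimal within one estimate for one algorithm. We ask whether another algorithm can have a substantially smaller constant.

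There is a natural candidate. Let $G$ bound the diameter of $\sum_iA_iX_i$, and put $K=GR/\epsilon$. Smoothing with the nonseparable function $\|\sum_iA_ix_i-b\|^2$ gives $O(K)$ iterations, and $G$ can be smaller than $\Sigma$ by a factor of order $\sqrt n$. The resulting subproblem, however, does not decompose.

The same gap appears in distributed nonsmooth minimization. Scaman et al. [14] assume only that the sum of the local functions is Lipschitz continuous. Extending a construction of Arjevani and Shamir [2], they prove that $\Omega(\Delta K)$ communication steps are necessary on a network of diameter $\Delta$. Using the randomized smoothing of [6], they show that $O(\Delta m^{1/4}K)$ steps suffice, and they leave the optimal rate open. Bubeck et al. [4] improve the upper bound for $m\ll K^4$. They also prove a lower bound $\Omega(K^2)$ for $m=\tilde\Omega(K^4)$, but only when the queries within a round are nonadaptive. An agent that queries adaptively can minimize their hard function without communicating. To our knowledge, $\Omega(\Delta K)$ has remained the best lower bound when agents may solve their local problems.

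We allow $Q$ adaptive local solves per agent and round, and assume that the sets $X_i$ are accessible only through these solves. Our results are as follows.

1. Let $K\ge72$, $M=\min\{\sqrt nK,K^2\}$ and $m\ge M^2\ln(QM)$. On the complete network, $\Theta(M)$ rounds are necessary and sufficient. If we also impose $\Sigma\le\Sigma_0$, where $G\le\Sigma_0\le\sqrt nG$, the answer is $\Theta(\min\{\Sigma_0R/\epsilon,K^2\})$. Thus the better of (2) and the dual subgradient method is optimal.
2. On a connected network, for $K\ge108\Delta\sqrt n$ and large $m$, the answer is $\mathcal HK$ up to a factor $O(\sqrt{\ln n})$. Here $2\mathcal H^2$ is the largest commute time to a fixed agent, minimized over all edge weights. On trees and grids the bounds match up to constants. For example, the square grid requires $\Theta(K\sqrt{n\ln n})$ rounds, although its diameter is $O(\sqrt n)$.

In [2, 14] a chain of coordinates is divided between two parties. In our instances every coordinate is shared among many agents with cancelling coefficients, so the local sets are large while their sum is small. We hide the coordinates by a random rotation, as in [15, 16]. The decreasing offsets come from Nemirovski [11], and the idea of a wall that keeps the dimension nearly quadratic in the number of rounds comes from [4]. The upper bound uses the primal-dual method of multipliers [17], which we analyze in terms of $G$.

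**Contents.** Section 2 defines the model and proves the upper bound. Section 3 constructs the hard instances and proves a general lower bound. Section 4 applies both results to the PCA, to arbitrary networks, and to the question of [14].

## 2 Decomposition methods with local communication

### 2.1 The model

The sets $X_i\subset\mathbb R^{m_i}$ are nonempty, compact and convex, and the functions $\Phi_i:\mathbb R^{m_i}\to\mathbb R$ are convex. Norms are Euclidean unless indicated otherwise. We write the dual of (1) as the minimization of

$$F(\mu)=\sum_{i=1}^nF_i(\mu)-\langle b,\mu\rangle,\qquad F_i(\mu)=\max_{x\in X_i}\{\langle\mu,A_ix\rangle-\Phi_i(x)\}.$$

**Assumptions 2.1.1**

1. *The set $\sum_iA_iX_i$ has diameter at most $G$.*
2. *The function $F$ has a minimizer $\mu^*$ with $\|\mu^*\|\le R$.*

Since $\partial F_i(\mu)\subset A_iX_i$ and $0\in\partial F(\mu^*)$, we have $b\in\sum_iA_iX_i$. Hence $F$ is $G$-Lipschitz. The agents are the nodes of a connected undirected graph with $n\ge2$ nodes and diameter $\Delta$.

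**Definition 2.1.2** *A call of agent $i$ specifies a differentiable convex function $d:\mathbb R^{m_i}\to\mathbb R$ that is either strictly convex or depends on $x$ only through $A_ix$. The answer is the least-norm minimizer of $\Phi_i+d$ over $X_i$.*

*A method proceeds in rounds. In each round, every agent makes at most $Q$ adaptive calls and then sends arbitrary messages to its neighbors. The network, $A_i,\Phi_i,b,r_i,G,R,\epsilon$ and a random seed are public. All other information about the sets $X_i$ comes from calls. All choices are measurable. At the end, agent 1 outputs a multiplier $\hat\mu$.*

*We denote by $k^*$ the least number of rounds in which some method achieves $F(\hat\mu)-F(\mu^*)\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 2.1.1.*

**Remark 2.1.3**

*(i) The call $d(x)=-\langle\mu,A_ix\rangle$ yields $F_i(\mu)$ and a subgradient. If $x$ answers $d(x)=\|A_ix\|^2/(2\beta)-\langle z,A_ix\rangle$, then $z-A_ix/\beta$ minimizes $F_i+\frac\beta2\|\cdot-z\|^2$. On the complete network, the PCA and its event-triggered version [9] with quadratic prox-functions are methods with $Q=1$.*

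*(ii) The estimates of [9, 10] imply dual accuracy. If $\hat x_i\in X_i$ and the duality gap $\sum_i\Phi_i(\hat x_i)+F(\hat\mu)$ is at most $\epsilon$, then the definition of $F(\mu^*)$ gives*
$$F(\hat\mu)-F(\mu^*)\le\epsilon+R\Big\|\sum_iA_i\hat x_i-b\Big\|.$$

*(iii) All agents can learn a subgradient of $F$ in $\Delta$ rounds. The subgradient method therefore gives $k^*\le\Delta\lceil K^2\rceil$.*

### 2.2 An upper bound in terms of effective resistance

Let $c=(c_{ij})$ be nonnegative weights on the undirected edges, with sum 1. If the edges of positive weight connect all agents, let $\Gamma(c)$ be the inverse of the weighted Laplacian with row and column 1 deleted. We extend it by zeros to an $n\times n$ matrix. Its diagonal entries are the effective resistances

$$\Gamma_{ii}(c)=\sup_{\phi:\ \phi_1=0}\Big\{2\phi_i-\sum_{\{j,j'\}}c_{jj'}(\phi_j-\phi_{j'})^2\Big\}. \tag{3}$$

The commute time between $1$ and $i$ of the associated random walk is $2\Gamma_{ii}(c)$ [5]. The right-hand side of (3) is lower semicontinuous in $c$, and it is infinite if $i$ is disconnected from 1. Hence the minimum

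$$\mathcal H^2=\min_c\max_i\Gamma_{ii}(c) \tag{4}$$

is attained. Related weight optimization problems are studied in [7]. We fix a minimizer $c$ and write $\Gamma=\Gamma(c)$. Taking $\phi_j=\operatorname{dist}(1,i)\operatorname{dist}(1,j)$ in (3) gives $\operatorname{dist}(1,i)\le\mathcal H$. Thus $\mathcal H\ge1$ and $\Delta\le2\mathcal H$.

In $\Delta$ preparatory rounds, every agent $i\ne1$ obtains a point $\bar x_i\in X_i$ and sends $A_i\bar x_i$ to agent 1. Define

$$f_i=F_i-\langle A_i\bar x_i,\cdot\rangle\quad(i\ne1),\qquad f_1=F_1+\Big\langle\sum_{i\ne1}A_i\bar x_i-b,\ \cdot\Big\rangle,$$

so that $\sum_if_i=F$. Below, only edges of positive weight are used.

**Algorithm 2.2.1** *Set $\kappa=\mathcal HG/R$ and $z_{ij}^0=0$. For $k=0,\dots,T-1$, every agent $i$*

1. *computes $\mu_i^k=\arg\min_\mu\{f_i(\mu)+\frac\kappa2\sum_jc_{ij}\|\mu-z_{ij}^k\|^2\}$,*
2. *sends $z_{ji}^{k+1}=2\mu_i^k-z_{ij}^k$ to each neighbor $j$.*

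*The output is $\bar\mu_1$, where $\bar\mu_i=T^{-1}\sum_{k<T}\mu_i^k$.*

By Remark 2.1.3(i), step 1 takes one call. The analysis uses Nesterov's $\pi/2$ theorem [12]: if $B,Y\succeq0$ and all $Y_{ii}\le1$, then

$$\sum_{i,j}B_{ij}Y_{ij}\le\frac\pi2\max_{\chi_i=\pm1}\chi^TB\chi. \tag{5}$$

**Theorem 2.2.2** *Under Assumptions 2.1.1, Algorithm 2.2.1 satisfies $F(\bar\mu_1)-F(\mu^*)\le2\mathcal HGR/T$. Consequently, $k^*\le5\mathcal HK$ for all $m$, $Q\ge1$ and $K\ge1$.*

*Proof* For $i\ne1$ choose $s_i\in\partial f_i(\bar\mu_1)\subset A_i(X_i-\bar x_i)$. Set $\phi_i=\sum_{j\ne1}\Gamma_{ij}s_j$ and $\lambda_{ij}=c_{ij}(\phi_j-\phi_i)$. Then $\lambda_{ji}=-\lambda_{ij}$ and $\sum_j\lambda_{ij}=-s_i$ for $i\ne1$. Writing $(i,j)$ for ordered pairs of neighbors, convexity gives

$$F(\bar\mu_1)\le\sum_if_i(\bar\mu_i)+\sum_{i\ne1}\langle s_i,\bar\mu_1-\bar\mu_i\rangle=\sum_if_i(\bar\mu_i)+\sum_{(i,j)}\langle\lambda_{ij},\bar\mu_i\rangle. \tag{6}$$

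Every signed sum $\sum_{i\ne1}\pm s_i$ is a difference of two points of $\sum_iA_iX_i$. We apply (5) to the Gram matrix of the $s_i$ and to $\Gamma/\mathcal H^2$, and obtain

$$\sum_{\{i,j\}}\frac{\|\lambda_{ij}\|^2}{c_{ij}}=\sum_{i,j\ne1}\Gamma_{ij}\langle s_i,s_j\rangle\le\frac\pi2\mathcal H^2G^2. \tag{7}$$

Define

$$V^k=\sum_{(i,j)}\frac{\kappa c_{ij}}4\Big\|z_{ij}^k-\mu^*+\frac{\lambda_{ij}}{\kappa c_{ij}}\Big\|^2.$$

Step 1 implies $\kappa\sum_jc_{ij}(z_{ij}^k-\mu_i^k)\in\partial f_i(\mu_i^k)$. Since $\sum_{(i,j)}\lambda_{ij}=0$, it follows that

$$\begin{aligned}\sum_if_i(\mu_i^k)+\sum_{(i,j)}\langle\lambda_{ij},\mu_i^k\rangle-F(\mu^*)&\le\sum_{(i,j)}\kappa c_{ij}\Big\langle z_{ij}^k-\mu_i^k+\frac{\lambda_{ij}}{\kappa c_{ij}},\ \mu_i^k-\mu^*\Big\rangle\\&=V^k-V^{k+1}.\end{aligned}$$

The equality uses $4\langle x,y\rangle=\|x+y\|^2-\|y-x\|^2$, step 2, and $\lambda_{ji}=-\lambda_{ij}$. Summing over $k$ and using Jensen's inequality, (6) and (7), we get

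$$T\big(F(\bar\mu_1)-F(\mu^*)\big)\le V^0\le\frac{\kappa R^2}2+\frac{\pi\mathcal H^2G^2}{4\kappa}\le2\mathcal HGR.$$

Thus $\Delta+\lceil2\mathcal HK\rceil\le5\mathcal HK$ rounds suffice. □

## 3 A lower bound for decomposition methods

### 3.1 The hard instances

The network enters the construction through the following object.

**Definition 3.1.1** *A test family consists of vectors $\sigma_l\in\mathbb R^n$ and $\psi_l\in\mathbb Z^n$, $l=1,\dots,L$, such that $|\psi_{li}-\psi_{lj}|\le1$ for neighbors $i,j$, and*

$$\sum_i\sigma_{li}=0\quad\text{for all }l,\qquad\sum_l\langle\chi,\sigma_l\rangle^2\le1\quad\text{for all }\chi\in[-1,1]^n. \tag{8}$$

*Its value is $\gamma=L^{-1/2}\sum_l\langle\sigma_l,\psi_l\rangle$. We put $w_i=(\sum_l\sigma_{li}^2)^{1/2}$ and $w=\sum_iw_i$.*

Averaging (8) over sign vectors gives $\sum_iw_i^2\le1$, so $w\le\sqrt n$. By the Cauchy–Schwarz inequality, (8) also implies

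$$\sum_i\Big|\sum_l\sigma_{li}z_l\Big|\le\|z\|\qquad(z\in\mathbb R^L). \tag{9}$$

Throughout this section we fix a test family and integers $D,N\ge1$ with

$$0\le\psi_{li}\le D,\qquad0<w\le6\gamma,\qquad N\ge D\max\{4,w^2\}. \tag{10}$$

We identify $\mathbb R^m$ with the orthogonal complement of the coordinate vector $e_0$ in $\mathbb R^{m+1}$. Choose $2LN$ orthonormal *directions* $v^\pm_{l,\theta}\in\mathbb R^m$, where $1\le l\le L$ and $1\le\theta\le N$. We say that

$$v^+_{l,\theta}\text{ reaches agent }i\text{ at time }\theta+\psi_{li},\qquad v^-_{l,\theta}\text{ reaches agent }i\text{ at time }\theta+D-\psi_{li}.$$

For $1\le t\le N+D$, summing over the directions that reach $i$ at time $t$, define

$$u_{i,t}=\sum\pm\sigma_{li}v^\pm_{l,\theta},\qquad y_{i,t}=L^{-1/2}\sum v^\pm_{l,\theta}.$$

Each sign in the first sum agrees with the superscript of its direction. We have $\|u_{i,t}\|\le\sqrt2w_i$ and $\|y_{i,t}\|\le\sqrt2$. Further, set

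$$y_{i,0}=e_0,\qquad s_{i,t}=\sum_{\tau=1}^tu_{i,\tau},\qquad\mu^*=L^{-1/2}\sum_{l,\theta,\pm}v^\pm_{l,\theta},\qquad\alpha_i=L^{-1/2}\sum_l\sigma_{li}(2\psi_{li}-D).$$

By (8), $\sum_i\alpha_i=2\gamma$. With $\delta=1/(6N)$, the *wall* of agent $i$ is

$$\mathcal W_i=\{g\in\mathbb R^{m+1}:\ \|g\|\le1,\ \ |\langle g,y_{i,t}\rangle|\le\delta\|y_{i,t}\|\ \text{ for }0\le t\le N+D\}.$$

Its support function $W_i$ satisfies $\delta\|y\|\le W_i(y)\le\|y\|$. For $D\le t\le N+D$ let

$$a_{i,t}=s_{i,t}+\Big(\alpha_i-\frac{w_i}6\Big)e_0,\qquad\rho_{i,t}=2\delta w_i(N+D-t)\le\frac{w_i}3,\qquad P_{i,t}=a_{i,t}+\rho_{i,t}\mathcal W_i.$$

The instance is

$$X_i=\operatorname{conv}\big(\{0\}\cup P_{i,D}\cup\dots\cup P_{i,N}\big),\qquad\Phi_i(x)=-\langle e_0,x\rangle,\qquad b=0, \tag{11}$$

where $A_i$ is the orthogonal projection onto $\mathbb R^m$. If $w_i=0$, then $X_i=\{0\}$. The local dual functions are

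$$F_i(\mu)=\max\Big\{0,\ \max_{D\le t\le N}\big[\langle a_{i,t},e_0+\mu\rangle+\rho_{i,t}W_i(e_0+\mu)\big]\Big\}. \tag{12}$$

**Lemma 3.1.2** *Under (10), the instance (11) has the following properties.*

*(a) $F(\mu^*)=0=\min F$ and $\|\mu^*\|=\sqrt{2N}$.*

*(b) $F(\mu)\ge\gamma+\langle\zeta,\mu\rangle$ for all $\mu$. Here $\zeta$ is a linear combination of the directions with $\theta>N-D$, and its coefficients do not depend on the choice of the directions.*

*(c) The set $\sum_iA_iX_i$ has diameter at most $6\sqrt N$.*

*(d) Every $x\in X_i$ satisfies $\|x\|\le(\sqrt{2N}+D+\frac12)w_i$.*

*Proof* Let $D\le t\le N$. For each $l$, exactly $t-\psi_{li}$ directions $v^+_{l,\theta}$ and $t-D+\psi_{li}$ directions $v^-_{l,\theta}$ have reached $i$ by time $t$. Hence

$$\langle s_{i,t},\mu^*\rangle=-\alpha_i\qquad(D\le t\le N). \tag{13}$$

Since $\mu^*=\sum_{t\ge1}y_{i,t}$ for every $i$, we also have

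$$\max\{W_i(\mu^*),\,W_i(e_0+\mu^*)\}\le\delta\big(1+\sqrt2(N+D)\big)\le\tfrac12. \tag{14}$$

At $\mu^*$, every square bracket in (12) is therefore at most $-w_i/6+w_i/6=0$. As $F_i\ge0$, this proves (a).

For $D\le t\le N+D$, all directions with $\theta\le t-D$ have reached every agent by time $t$. For each $l$, at most $D$ further directions have reached $i$. Thus

$$s_{i,t}=\sum_{\theta=1}^{t-D}\sum_l\sigma_{li}(v^+_{l,\theta}-v^-_{l,\theta})+\zeta_{i,t},\qquad\|\zeta_{i,t}\|\le\sqrt Dw_i, \tag{15}$$

where $\zeta_{i,t}$ involves only directions with $\theta>t-D$. The double sum cancels when we add over $i$. Taking $t=N$ in (12) and $\zeta=\sum_i\zeta_{i,N}$ gives

$$F(\mu)\ge2\gamma-w/6+\langle\zeta,\mu\rangle\ge\gamma+\langle\zeta,\mu\rangle,$$

which is (b).

For (c), let $z\in\mathbb R^m$ be a unit vector and $x_i\in X_i$. By (15),

$$\langle z,x_i\rangle\le\sum_{\theta,\pm}\Big|\sum_l\sigma_{li}\langle z,v^\pm_{l,\theta}\rangle\Big|+\sqrt Dw_i+\frac{w_i}3.$$

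We add over $i$ and apply (9) to each of the $2N$ pairs $(\theta,\pm)$. The Cauchy–Schwarz and Bessel inequalities, together with (10), yield

$$\Big\langle z,\sum_iA_ix_i\Big\rangle\le\sqrt{2N}+\tfrac43\sqrt Dw\le3\sqrt N.$$

This proves (c). Finally, (d) follows from $\|s_{i,t}\|\le\sqrt{2N}w_i$, $|\alpha_i|\le Dw_i$ and $\rho_{i,t}\le w_i/3$. □

### 3.2 What a local solve reveals

Fix an agent with $w_i>0$ and a time $D\le t\le N$. Let $U_{i,t}$ be the span of $e_0$ and the directions that have reached $i$ by time $t$. Let $\Pi_{i,t}$ be the orthogonal projection onto $U_{i,t}^\perp$.

Let $\mathcal W_{i,t}\supset\mathcal W_i$ be obtained by dropping the wall constraints for times after $t$, and define

$$X_{i,t}=\operatorname{conv}\Big(\{0\}\cup\bigcup_{\tau=D}^t(a_{i,\tau}+\rho_{i,\tau}\mathcal W_{i,t})\Big).$$

This set depends only on the directions that have reached $i$ by time $t$. We call a vector $y$ *$(i,t)$-generic* if

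$$|\langle z,y\rangle|\le\delta\|z\|\,\|\Pi_{i,t}y\|\qquad\text{for all }z\in\{u_{i,\tau},\,y_{i,\tau}:\ t<\tau\le N+D\}. \tag{16}$$

There are at most $2N$ such vectors $z$, and all lie in $U_{i,t}^\perp$.

**Lemma 3.2.1** *Let $d$ be a call, let $x$ be the least-norm minimizer of $\Phi_i+d$ over $X_{i,t}$, and set $y=e_0-\nabla d(x)$. If $x$ and $y$ are $(i,t)$-generic, then $x$ is also the least-norm minimizer over $X_i$. Moreover, $x$ lies in*
$$X'=\operatorname{conv}(\{0\}\cup P_{i,D}\cup\dots\cup P_{i,t}).$$

*Proof* Note that $X'\subset X_i\cap X_{i,t}$. We first show $x\in X'$, which is clear if $x=0$. Otherwise write $x=\sum_{\tau=D}^t\beta_\tau(a_{i,\tau}+\rho_{i,\tau}g_\tau)$ with $\beta_\tau\ge0$, $0<\sum_\tau\beta_\tau\le1$ and $g_\tau\in\mathcal W_{i,t}$. Put

$$\rho=\sum_\tau\beta_\tau\rho_{i,\tau}>0,\qquad g=\rho^{-1}\sum_\tau\beta_\tau\rho_{i,\tau}g_\tau\in\mathcal W_{i,t}.$$

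Replacing every $g_\tau$ by $g$ leaves $x$ unchanged. Since $a_{i,\tau}\in U_{i,t}$ for $\tau\le t$, we have $\Pi_{i,t}x=\rho\,\Pi_{i,t}g$. Genericity of $x$ now gives $|\langle y_{i,\tau},g\rangle|\le\delta\|y_{i,\tau}\|$ for $\tau>t$. Hence $g\in\mathcal W_i$ and $x\in X'$.

Next, if $\Pi_{i,t}y\ne0$, genericity of $y$ shows that $\Pi_{i,t}y/\|\Pi_{i,t}y\|\in\mathcal W_i$. So in all cases $W_i(y)\ge\|\Pi_{i,t}y\|$, and (16) gives

$$|\langle u_{i,\tau},y\rangle|\le\sqrt2\,\delta w_iW_i(y)\qquad(\tau>t).$$

By first-order optimality, $x$ maximizes $\langle y,\cdot\rangle$ over $X_{i,t}\supset X'\supset P_{i,t}$. For $\tau>t$ it follows that

$$\begin{aligned}\max_{P_{i,\tau}}\langle y,\cdot\rangle&\le\max_{P_{i,t}}\langle y,\cdot\rangle-(2-\sqrt2)(\tau-t)\delta w_iW_i(y)\\&\le\langle y,x\rangle-(2-\sqrt2)\delta w_iW_i(y).\end{aligned} \tag{17}$$

Thus $x$ maximizes $\langle y,\cdot\rangle$ over $X_i$, and so it minimizes $\Phi_i+d$ there. If $d$ is strictly convex, the minimizer is unique.

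Otherwise $d$ depends only on $A_ix$, so $\langle y,e_0\rangle=1$ and $W_i(y)>0$. By convexity, any minimizer $x'$ over $X_i$ satisfies $\langle y,x'\rangle\ge\langle y,x\rangle$. Then (17) forces $x'\in X'\subset X_{i,t}$. Hence $x'$ is also a minimizer over $X_{i,t}$, and $\|x'\|\ge\|x\|$. □

### 3.3 The number of rounds

We use the spherical cap bound [3, Lemma 2.2]: if $z$ is uniform on the unit sphere of $\mathbb R^j$ and $e$ is a unit vector, then $\Pr(|\langle z,e\rangle|>\delta)\le2\exp(-j\delta^2/2)$.

**Theorem 3.3.1** *Let a test family satisfy (10) with $N=\lfloor\gamma K/9\rfloor$, and let $n'$ be the number of agents with $w_i>0$. Assume that*

$$m\ge2LN+72N^2\ln(64n'QN^2). \tag{18}$$

*For every method with at most $\gamma K/25$ rounds, there is an instance with linear costs that satisfies Assumptions 2.1.1 and on which*
$$\Pr\big(F(\hat\mu)-\min F\le\epsilon\big)\le5/8.$$
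*In particular, $k^*>\gamma K/25$.*

*Proof* Since $N\ge4D\ge4$, we have $N-2D\ge N/2\ge2\gamma K/45\ge\gamma K/25$. We may therefore assume that the method uses exactly $N-2D$ rounds. We first consider the instance (11), with the radii from Lemma 3.1.2(d), and rescale at the end.

Fix the seed of the method and choose the directions as a uniformly random orthonormal system. The public data do not depend on this choice. Define an *auxiliary run* in which the calls of agent $i$ in round $k$ are answered over $X_{i,D+k}$ instead of $X_i$. Agents with $w_i=0$ always receive the answer 0.

A direction reaches neighboring agents at times that differ by at most one. By induction on $k$, everything agent $i$ knows when making its calls in round $k$ of the auxiliary run, including their answers, is a function of the directions that have reached it by time $D+k$.

Condition on these directions and put $t=D+k$. The vectors $x,y$ of Lemma 3.2.1 are then fixed for each call of agent $i$ in round $k$. Each nonzero vector $z$ in (16) is a fixed linear combination of the remaining directions. Hence $z/\|z\|$ is uniform on the unit sphere of $U_{i,t}^\perp$, a space of dimension at least $m-2LN$.

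There are at most $n'QN$ calls to consider. By the cap bound and (18), the probability that one of their vectors $x,y$ is not generic is at most

$$n'QN\cdot2\cdot2N\cdot2\exp\Big(-\frac{m-2LN}{72N^2}\Big)\le\frac18. \tag{19}$$

Outside this event, Lemma 3.2.1 and induction over the calls show that the real and auxiliary runs coincide.

The auxiliary output $\hat\mu$ depends only on directions with $\theta\le D+(N-2D)=N-D$. Negating all other directions preserves the distribution, leaves $\hat\mu$ unchanged, and negates $\zeta$. Hence $\langle\zeta,\hat\mu\rangle\ge0$ with probability at least $1/2$. By Lemma 3.1.2(a),(b), the real output has error at least $\gamma$ with probability at least $3/8$. Averaging over the seed, we find a fixed system of directions with the same property.

Finally, multiply the sets $X_i$ by $\omega_1=G/(6\sqrt N)$ and the functions $\Phi_i$ by $\omega_2=R/\sqrt{2N}$. A call $d$ to the scaled instance corresponds to the call $d(\omega_1\cdot)/(\omega_1\omega_2)$ to (11), so the preceding argument applies. The new dual function is $\omega_1\omega_2F(\cdot/\omega_2)$. Assumptions 2.1.1 hold by Lemma 3.1.2, and the error $\gamma$ becomes

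$$\frac{GR\gamma}{6\sqrt2N}\ge\frac9{6\sqrt2}\,\epsilon>\epsilon.\qquad\square$$

In (11) the difficulty lies in the multipliers, since $x=0$ is primal optimal. A variant makes the primal side hard.

**Corollary 3.3.2** *Under the hypotheses of Theorem 3.3.1, suppose that every agent outputs a point $\hat x_i$ after at most $\gamma K/25$ rounds. There is a feasible instance with $\operatorname{diam}\sum_iA_iX_i\le G$ on which the probability that all $\hat x_i\in X_i$ and $\|\sum_iA_i\hat x_i-b\|\le G/K$ is at most $1/8$.*

*Proof* Replace $X_i$ by $\operatorname{conv}(P_{i,D}\cup\dots\cup P_{i,N+D})$. The instance is feasible because $\sum_is_{i,N+D}=0$. Since (15) and (17) hold up to time $N+D$, Lemmas 3.1.2(c),(d) and 3.2.1 remain valid, with the point 0 omitted from $X_{i,t}$ and $X'$.

Append one round in which agent $i$ calls $d(x)=\|x-\hat x_i\|^2-\Phi_i(x)$. The answer is $\hat x_i$ whenever $\hat x_i\in X_i$. This round corresponds to time $N-D+1\le N$, so (19) still applies. Outside the event in (19), if all $\hat x_i\in X_i$, then $\hat x_i\in\operatorname{conv}(P_{i,D}\cup\dots\cup P_{i,N})$. Now (13) and (14) give

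$$\Big\langle\mu^*,\sum_iA_i\hat x_i\Big\rangle\le-2\gamma+w/6\le-\gamma.$$

After scaling by $\omega_1$, the constraint violation is at least $G\gamma/(6\sqrt2N)>G/K$. Averaging over the seed again gives a fixed instance. □

## 4 Application to the proximal center algorithm and to networks

### 4.1 Optimality of the smoothing parameters

The following test family is available on every network.

**Example 4.1.1** *Let $q$ be a power of two with $2\le q\le n$. Take the $L=q-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $q$, divide them by $q$, and pad them with zeros to obtain $\sigma_1,\dots,\sigma_L\in\mathbb R^n$. Orthogonality of the rows gives (8). Put $\psi_{li}=1$ if $\sigma_{li}>0$ and $\psi_{li}=0$ otherwise. Then*

$$D=1,\qquad n'=q,\qquad w=\sqrt{q-1},\qquad\gamma=\tfrac12\sqrt{q-1}.$$

**Theorem 4.1.2** *Let $K\ge72$, $M=\min\{\sqrt nK,K^2\}$ and $m\ge M^2\ln(QM)$.*

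*(a) On every network, $k^*\ge M/2000$. On the complete network, also $k^*\le5M$.*

*(b) Let $G\le\Sigma_0\le\sqrt nG$. On the complete network, the optimal number of rounds for the instances that also satisfy $\Sigma\le\Sigma_0$ is $\Theta(\min\{\Sigma_0R/\epsilon,K^2\})$.*

*Proof* Let $2\le p\le n$ and $M_p=\min\{\sqrt pK,K^2\}$. Use Example 4.1.1 with the largest power of two $q$ such that $q\le p$ and $q-1\le(K/18)^2$. By maximality,

$$q-1\ge\frac q2\ge\frac14\min\{p,(K/18)^2\},\qquad\text{so}\qquad\frac{\gamma K}{25}\ge\frac{M_p}{1800}.$$

The integer $N=\lfloor\sqrt{q-1}\,K/18\rfloor$ satisfies $\max\{4,q-1\}\le N\le M/18$. Hence (10) holds, and the right-hand side of (18) is at most

$$2N^2+72N^2\ln(128QN^3)\le\frac{74}{324}M^2\ln(QM^3)\le M^2\ln(QM).$$

Theorem 3.3.1 gives the lower bound $M_p/1800$. Taking $p=n$ proves the lower bound in (a). On the complete network, equal weights on the edges at agent 1 show $\mathcal H\le\sqrt{n-1}$. The upper bound then follows from Theorem 2.2.2 and Remark 2.1.3(iii).

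For (b), take $p=\max\{2,\lfloor(\Sigma_0/G)^2\rfloor\}\ge(\Sigma_0/G)^2/2$. By Lemma 3.1.2(d), the scaled hard instances have $r_i\le Gw_i/2$. Since $\|A_i\|=1$, they satisfy $\Sigma\le G\sqrt p/2\le\Sigma_0$. This gives the lower bound. The upper bound follows from (2) and Remark 2.1.3(ii),(iii). □

Within Definition 2.1.2, therefore, moving prox-centers, nonquadratic prox-functions, randomization and event-triggering cannot improve the worst-case order of (2) in the range $G\le\Sigma\le\min\{\sqrt n,K\}G$.

### 4.2 Arbitrary networks

Let $\mathcal T$ be the supremum of the values of all test families. Adding a constant to $\psi_l$ does not change the value, so we may assume $0\le\psi_{li}\le\Delta$. Then $\gamma\le\Delta w$. Example 4.1.1 with $q>n/2$ gives a lower bound, and altogether

$$\sqrt n/4\le\mathcal T\le\Delta\sqrt n. \tag{20}$$

For $\sigma\in\mathbb R^n$ with zero sum, let $\|\sigma\|_{\rm tr}$ be the maximum of $\langle\sigma,\psi\rangle$ over all $\psi$ that change by at most 1 along each edge. By linear programming duality, this is the least cost of transporting the positive part of $\sigma$ to its negative part. By total unimodularity, the maximum is attained at an integral $\psi$.

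If a random zero-sum vector $\sigma$ is uniform on a list of length $L$, we can divide the list by $\sqrt L$ to form a test family. This shows

$$\mathbb E\langle\chi,\sigma\rangle^2\le1\ \text{ for all }\chi\in[-1,1]^n\quad\Longrightarrow\quad\mathbb E\|\sigma\|_{\rm tr}\le\mathcal T. \tag{21}$$

We also use the Khinchin–Kahane inequality [8]: a sum $Z$ of fixed vectors with independent uniform signs satisfies $(\mathbb E\|Z\|^2)^{1/2}\le\sqrt2\,\mathbb E\|Z\|$ in every norm.

**Lemma 4.2.1** *On every network, $\mathcal H\le8\sqrt{\ln n}\,\mathcal T$. On a tree, $\mathcal H\le2\sqrt2\,\mathcal T$.*

*Proof* For an edge $\{j,j'\}$ we have $\partial\Gamma_{ii}/\partial c_{jj'}=-(\Gamma_{ij}-\Gamma_{ij'})^2$. Moreover, $\sum_{\{j,j'\}}c_{jj'}(\Gamma_{ij}-\Gamma_{ij'})^2=\Gamma_{ii}$.

The optimality conditions of (4) provide a probability vector $\nu$, supported on $\{i:\Gamma_{ii}=\mathcal H^2\}$, such that $\sum_i\nu_i\Gamma_{ii}$ has nonnegative derivative in every feasible direction at $c$. The direction toward the unit weight on $\{j,j'\}$ gives

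$$\sum_i\nu_i(\Gamma_{ij}-\Gamma_{ij'})^2\le\mathcal H^2\qquad\text{for every edge }\{j,j'\}. \tag{22}$$

With independent uniform signs $\xi_i$, set $\sigma_i=\xi_i\sqrt{\nu_i}$ for $i\ne1$ and $\sigma_1=-\sum_{i\ne1}\sigma_i$. Then $\mathbb E\langle\chi,\sigma\rangle^2\le4$ on $[-1,1]^n$, so $\mathbb E\|\sigma\|_{\rm tr}\le2\mathcal T$ by (21).

Let $\phi=\Gamma\sigma$, and let $\Lambda$ be the maximum of $|\phi_j-\phi_{j'}|$ over all edges. By (22), each such difference is a random sign sum of variance at most $\mathcal H^2$. Its even moments are at most the Gaussian ones, whence $\mathbb E\exp((\phi_j-\phi_{j'})^2/(4\mathcal H^2))\le\sqrt2$. Summing over the at most $n^2/2$ edges and applying Jensen's inequality gives $\mathbb E\Lambda^2\le8\mathcal H^2\ln n$. Therefore

$$\mathcal H^2=\mathbb E\langle\sigma,\phi\rangle\le\mathbb E\big[\Lambda\|\sigma\|_{\rm tr}\big]\le\sqrt{8\ln n}\,\mathcal H\cdot\sqrt2\,\mathbb E\|\sigma\|_{\rm tr}\le8\sqrt{\ln n}\,\mathcal H\mathcal T.$$

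On a tree, let $C_e$ be the set of agents that the edge $e$ separates from agent 1. Then (22) reads $\nu(C_e)\le c_e^2\mathcal H^2$, and

$$\mathcal H^2=\sum_e\frac{\nu(C_e)}{c_e}\le\mathcal H\sum_e\sqrt{\nu(C_e)}\le\sqrt2\,\mathcal H\sum_e\mathbb E\Big|\sum_{i\in C_e}\sigma_i\Big|=\sqrt2\,\mathcal H\,\mathbb E\|\sigma\|_{\rm tr}\le2\sqrt2\,\mathcal H\mathcal T.\qquad\square$$

**Theorem 4.2.2** *For every connected network there is a constant $C$ such that, whenever $K\ge108\Delta\sqrt n$ and $m\ge CK^2\ln(QK)$,*

$$\frac{\mathcal HK}{320\sqrt{\ln n}}\le\frac{\mathcal TK}{40}\le k^*\le5\mathcal HK.$$

*Under the same conditions, $k^*=\Theta(\mathcal HK)$ on every tree, and $k^*$ has the orders listed in Table 1.*

| network | order $\Delta K$ of the lower bound in [14] | order of $k^*$ |
|---|---|---|
| complete graph | $K$ | $\sqrt n\,K$ |
| path | $nK$ | $nK$ |
| square grid | $\sqrt n\,K$ | $\sqrt{n\ln n}\,K$ |
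| cubic grid of fixed dimension $j\ge3$ | $n^{1/j}K$ | $\sqrt n\,K$ |

Table 1: Optimal number of rounds under the conditions of Theorem 4.2.2

*Proof* Choose a test family with $\gamma\ge\frac23\mathcal T$ and $D=\Delta$. By (20), $w\le\sqrt n\le6\gamma$ and $\gamma K/9\ge2n\Delta$. Thus (10) holds, and so does (18) for a suitable $C$. Theorem 3.3.1 gives $k^*>\gamma K/25\ge\mathcal TK/40$. The other two inequalities and the claim for trees follow from Theorem 2.2.2 and Lemma 4.2.1.

The complete graph is covered by (20) and $\mathcal H\le\sqrt{n-1}$. On a path, $\Delta/2\le\mathcal H\le n-1$.

With unit conductances, the largest effective resistance is $O(\ln n)$ on the square grid and $O(1)$ on grids of dimension at least three [5]. Uniform weights therefore give $\mathcal H=O(\sqrt{n\ln n})$ and $\mathcal H=O(\sqrt n)$, respectively. The latter bound matches (20).

For the square grid we use the theorem of Ajtai, Komlós and Tusnády [1]. It states that, for $n$ red and $n$ blue independent uniform points in the unit square, the shortest red–blue perfect matching has length $\Omega(\sqrt{n\ln n})$ with probability tending to one. Divide the square into $n$ equal square cells, and let $\sigma_i$ be the number of red minus blue points in cell $i$. Then $\sigma$ is uniform on a finite list with repetitions, and $\mathbb E\langle\chi,\sigma\rangle^2\le2n$ on $[-1,1]^n$.

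Rescaling the cells to unit size multiplies lengths by $\sqrt n$. Moving all points to their cell centers then changes the length of a matching by $O(n)$. Hence $\mathbb E\|\sigma\|_{\rm tr}=\Omega(n\sqrt{\ln n})$, and (21) gives $\mathcal T=\Omega(\sqrt{n\ln n})$. □

### 4.3 Distributed nonsmooth minimization

The scaled functions (12) are convex, their sum is $G$-Lipschitz, and it has a minimizer of norm $R$. They therefore satisfy the global regularity assumption of [14]. By Remark 2.1.3(i), our lower bounds hold for this problem with local value, subgradient and proximal oracles.

Conversely, suppose that finite convex functions $F_i$ have a sum that is $G/2$-Lipschitz on all of $\mathbb R^m$. For arbitrary $g_i\in\partial F_i(\mu_i)$, the sum has an affine minorant with slope $\sum_ig_i$, so $\|\sum_ig_i\|\le G/2$. This supplies the bound on signed sums used in (7). Hence Theorem 2.2.2 also holds for this problem when the agents have proximal oracles.

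**Corollary 4.3.1** *For every $a>0$ there is a constant $C_a$ with the following property. Let $K\ge72$, $n=\lceil K^2\rceil$, $m=\lceil C_aK^4\ln K\rceil$ and $Q\le m^a$. Then, even on the complete network,*

$$k^*\ge\frac{K^2}{2000}=\Omega_a\Big(\frac{m^{1/4}K}{(\ln m)^{1/4}}\Big).$$

*Proof* Here $M=K^2$. For $C_a$ sufficiently large, $\ln(QM)\le a\ln m+2\ln K\le C_a\ln K$, so Theorem 4.1.2(a) applies. □

Consequently, the factor $m^{1/4}$ in [14] cannot be replaced by $m^\beta$ with $\beta<1/4$ uniformly in $n$, $m$ and $\epsilon$, as long as the number of local calls is polynomial in $m$.

### 4.4 Conclusions

For black-box local sets and sufficiently many coupling constraints, the worst-case number of rounds on the complete network is attained, up to a constant, by the better of two known methods: the PCA with the parameters of [9] and the dual subgradient method. On general networks and at high accuracy, the relevant network parameter lies between the transport constant $\mathcal T$ and the resistance constant $\mathcal H$, and it can be much larger than the diameter.

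We have not closed the factor $O(\sqrt{\ln n})$ between these two constants for all graphs. Our lower bounds also use high-dimensional blocks that are known only through calls. They do not exclude faster methods for explicitly given, structured problems such as the power flow problem studied in [9].
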